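# When Can Taxes Beat Edge Removal?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study selfish routing with taxes that are not refunded, so that the *cost* of an equilibrium counts both latency and taxes paid. Cole, Dodis, and Roughgarden proved that in a single-commodity network with linear latency functions, no tax achieves a lower cost than the best set of edge removals. They asked what happens with nonlinear latency functions and with several commodities. We prove the following results.

- If all latency functions are concave and all traffic has a common source, then edge removal is as good as any tax. Adding any one non-concave function to the linear functions makes this false. With two unrestricted commodities and linear latency functions, taxes can win by a factor arbitrarily close to $4/3$.
- For real $p\ge1$, let $\gamma_p$ be the largest factor by which taxes can beat the best subgraph when traffic has a common source and latency functions are nonnegative combinations of powers $x^q$ with $0\le q\le p$. Then $\gamma_p=1+\Theta\big((p-1)/\log(p+1)\big)$, uniformly in $p$.
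- For every $p$, the factor $\gamma_p$ is strictly smaller than the price of anarchy of these functions. The two are asymptotically equal: $\gamma_p=(1+o(1))\,p/\ln p$ as $p\to\infty$.

# 1 Introduction

## Taxes and Edge Removal

In Wardrop's model of traffic [12], a large population travels through a network whose edges slow down as they become congested, and each user takes a cheapest route. A network manager can influence the resulting equilibrium by removing edges, which sometimes helps everyone [2, 9]. The manager can also tax edges. If the revenue is not returned, the natural objective is the total of latency and taxes paid.

A large tax closes an edge, so taxes are at least as powerful as edge removal. Cole, Dodis, and Roughgarden [4, Theorem 5.1] proved a converse: with one commodity and linear latency functions, some optimal tax does nothing except close edges. With arbitrary latency functions, on the other hand, taxes can beat every subgraph of an $n$-vertex network by a factor of $\lfloor n/2\rfloor$ [4, Theorem 5.9]. Their questions (Q1) and (Q3) ask about the classes of functions in between and about multicommodity networks.

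## A Quadratic Braess Network

Send one unit of traffic from $s$ to $t$ in Braess's four-vertex network. Give $(s,v)$ and $(w,t)$ latency $x^2$, give $(s,w)$ and $(v,t)$ latency $1+3x^2$, and give the bridge $(v,w)$ latency $0$. The equilibrium costs $2$ with the bridge and $2$ without it, and no subgraph does better. A tax of $5/8$ on the bridge leaves half of the traffic on it and lowers the cost to $7/4$.

A partly open edge can thus be better than both an open one and a closed one. This raises two questions.

(1) Which property of linear functions rules out such examples?

(2) When that property fails, how much is lost by using only edge removal?

## Our Results

The answer to the first question is concavity.

- With concave latency functions and a common source, some optimal tax only closes edges (Theorem 3.1).
- Among classes that contain the linear functions, this holds only for classes of concave functions (Theorem 3.3). The assumption of a common source cannot be dropped (Proposition 3.4).

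For the second question we consider networks with a common source and latency functions of degree at most $p$.

- Every tax can be replaced by a subgraph at a loss controlled by $p-1$ and by the tax revenue (Theorem 4.1).
- The worst-case loss is a factor of $1+\Theta((p-1)/\log(p+1))$. It is always below the price of anarchy and is asymptotic to it as $p\to\infty$ (Theorem 5.1).

The linear theorem of [4] is the case $p=1$. Table 1 summarizes the bounds. We do not determine $\gamma_p$ exactly for any $p>1$.

| Latency functions | Bound from the price of anarchy | Largest advantage of taxes over edge removal |
|---|---|---|
| Concave | $4/3$ | exactly $1$ |
| Degree $1+\epsilon$, $0<\epsilon\le1$ | at least $4/3$ | $1+\Theta(\epsilon)$ |
| Degree $2$ | $\approx1.63$ | in $[1.14,\,1.44]$ |
| Degree $3$ | $\approx1.90$ | in $[1.30,\,1.72]$ |
| Degree $4$ | $\approx2.15$ | in $[1.45,\,1.98]$ |
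| Degree $p\to\infty$ | $\sim p/\ln p$ | $\sim p/\ln p$ |

Table 1: Results for networks with a common source. All lower bounds use a single commodity.

## Related Work

The closest work is [4]. Its proof of the linear theorem perturbs an optimal tax in two opposite directions, and our upper bounds build on that idea. We find the directions by counting dimensions, as is common in iterative rounding [8].

Correa, Schulz, and Stier-Moses [6] proved a closely related theorem. With one commodity and linear latency functions, some flow that minimizes the maximum path latency gives all users the same latency. They also showed that this can fail for nonlinear functions. Our four-vertex examples are in the same spirit.

For the nonlinear classes in Table 1, the only earlier upper bounds we know that are independent of the network size come from the price of anarchy [5, 10, 11]. Lemma 4.3 uses the variational inequality method of [5]. Cheng and Jiang [3] use a similar weighting of the equilibrium condition to compare exact and approximate equilibria. The network in Section 5 is a relative of Roughgarden's Braess graphs [9], and it uses steep functions as capacities in the manner of [4, 9].

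## Organization

Section 2 gives the model and our perturbation tools. Section 3 characterizes when edge removal is optimal. Section 4 shows how to replace a tax by a subgraph when latency functions have bounded degree. Section 5 gives the lower bound for large degrees and assembles the bounds on $\gamma_p$.

# 2 Preliminaries

## 2.1 The Model

An *instance* consists of a directed graph $G=(V,E)$, commodities $(s_i,t_i)$ with $s_i\ne t_i$ and rates $r_i>0$, and a continuous, nondecreasing latency function $\ell_e:[0,\infty)\to[0,\infty)$ for each edge. A *flow* routes $r_i$ units on $s_i$-$t_i$ paths for each $i$. We identify it with its vector $f$ of edge loads. Its total latency is $L(f)=\sum_e f_e\ell_e(f_e)$.

An instance is *single-source* if every $s_i$ is the same vertex $s$. Results for such instances also apply to instances with a common sink, by reversing the edges.

A *tax* is a vector $\tau\ge0$ indexed by the edges. A *Nash flow* for $\tau$ uses only shortest paths with respect to the lengths $\ell_e(f_e)+\tau_e$. Its *revenue* is $\sum_e f_e\tau_e$, and its *cost* $C(\tau)$ is its total latency plus its revenue.

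We consider only subgraphs $H$ that contain a path for every commodity. We write $C(H)$ for the cost of a Nash flow in $H$ without taxes, and put
$$C_{\rm sub}=\min_H C(H).$$
A tax that is zero on $H$ and sufficiently large elsewhere has cost $C(H)$. Following [4], we call such a tax $0/\infty$.

A function is *linear* if it has the form $ax+b$ with $a,b\ge0$. For real $p\ge1$, it has *degree at most $p$* if it is a finite sum $\sum_j a_jx^{q_j}$ with $a_j\ge0$ and $0\le q_j\le p$. We define $\gamma_p$ as the least number such that $C_{\rm sub}\le\gamma_p\,C(\tau)$ for every tax in every single-source instance with latency functions of degree at most $p$.

## 2.2 Flows at Nash Equilibrium

We use the following standard facts.

**Proposition 2.1** ([1, 7]; see also [4, Section 2])

*(a) For every tax a Nash flow exists, and all Nash flows have the same cost.*

*(b) If $g$ is a Nash flow without taxes and $f$ is any flow, then $\sum_e g_e\ell_e(g_e)\le\sum_e f_e\ell_e(g_e)$.*

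*(c) In a single-source instance, let $d(v)$ be the distance from $s$ to $v$ under the lengths $\ell_e(f_e)+\tau_e$. Then $f$ is a Nash flow if and only if $d(w)-d(v)=\ell_e(f_e)+\tau_e$ for every edge $e=(v,w)$ with $f_e>0$.*

In the setting of (c), a cycle of flow-carrying edges in a Nash flow has length zero. Canceling it changes no edge length and leaves the cost and revenue unchanged. We may therefore take such Nash flows to be acyclic.

The price of anarchy for degree $p$ is
$$\alpha_p=\Big(1-p\,(p+1)^{-(p+1)/p}\Big)^{-1}=\frac{p}{\ln p+O(1)}.$$

**Proposition 2.2** ([5, 10]) *If all latency functions have degree at most $p$, then $C(G)\le\alpha_pL(f)$ for every flow $f$.*

*Proof:* Let $g$ be a Nash flow without taxes. For $\beta\in[0,1]$ we have $\ell_e(\beta x)\ge\beta^p\ell_e(x)$ and $\beta(1-\beta^p)\le1-1/\alpha_p$. Hence $f_e(\ell_e(g_e)-\ell_e(f_e))\le(1-1/\alpha_p)g_e\ell_e(g_e)$. Sum over the edges and apply Proposition 2.1(b). ■

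## 2.3 Plans and Their Perturbations

Fix a single-source instance. A *plan* is a pair $(f,d)$, where $f$ is an acyclic flow and $d\in\mathbb R^V$ is a vector of labels with $d(s)=0$. The acyclic flows form a finite union of polytopes, and so a compact set.

Let $H(f)$ be the subgraph of edges with positive flow, and let $V(f)$ be its vertex set. Every vertex of $V(f)$ lies on a path of $H(f)$ from $s$ to a sink. For $e=(v,w)$ write $y_e=d(w)-d(v)$, and put $D=\sum_i r_id(t_i)$. By telescoping,
$$\sum_e g_ey_e=D\qquad\text{for every flow } g. \tag{1}$$

An edge of $H(f)$ is *taxed*, *tight*, or *subsidized* according to whether $y_e$ is greater than, equal to, or less than $\ell_e(f_e)$. The total tax and the total subsidy of the plan are
$$T=\sum_e f_e\,(y_e-\ell_e(f_e))^+,\qquad S=\sum_e f_e\,(\ell_e(f_e)-y_e)^+ .$$
By (1),
$$D+S=L(f)+T. \tag{2}$$

**Lemma 2.3** *(a) Every Nash flow for a tax $\tau$ yields a plan with no subsidized edge, with $D=C(\tau)$, and with $T$ equal to the revenue.*

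*(b) If a plan has no subsidized edge, then some tax has cost $D$. If all edges of $H(f)$ are tight, then $C(H(f))=D$.*

*Proof:* For (a), cancel cycles and use the labels of Proposition 2.1(c) on $V(f)$, with label $0$ elsewhere. For (b), put the tax $y_e-\ell_e(f_e)$ on each edge of $H(f)$ and a tax exceeding every $d(t_i)$ on the other edges. Every $s$-$t_i$ path in $H(f)$ then has length $d(t_i)$, and no other path is shorter. ■

A *direction* at $(f,d)$ is a nonzero pair $(z,\pi)$. Here $z$ is a signed circulation supported on $H(f)$, and $\pi\in\mathbb R^V$ vanishes at $s$ and outside $V(f)$. For small $|\delta|$, the pair $(f+\delta z,d+\delta\pi)$ is a plan whose flow has the same support as $f$. We can prescribe how a direction acts on all edges but one.

**Lemma 2.4** *Let $e_0$ be an edge of $H(f)$, and let a real number $\sigma_e$ be given for every other edge of $H(f)$. There is a direction with $\pi(w)-\pi(v)=\sigma_ez_e$ for all these edges $e=(v,w)$.*

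*Proof:* If $H(f)$ has $n$ vertices and $m$ edges, there are $m+n-1$ unknowns. Conservation imposes at most $n-1$ independent homogeneous equations, and the slopes impose $m-1$ more. So there is a nonzero solution. ■

Let $\mathcal A$ be a set of plans and $J$ a real function on $\mathcal A$. Call a direction at $(f,d)$ *concave* if, for all small $\delta>0$, both plans $(f\pm\delta z,d\pm\delta\pi)$ lie in $\mathcal A$ and their average $J$-value is at most $J(f,d)$.

**Lemma 2.5** *Suppose that $\mathcal A$ is nonempty and closed, that $J$ is lower semicontinuous, and that neither depends on the labels outside $V(f)$. Suppose also that for every $J_0$, the labels on $V(f)$ are uniformly bounded over the plans with $J\le J_0$. Then $J$ has a minimizer with no concave direction.*

*Proof:* Let $J_0$ be a value taken by $J$, and let $K$ be the corresponding bound on the labels. Since labels outside $V(f)$ can be reset to zero, the infimum of $J$ is unchanged by requiring $\|d\|_\infty\le K$. The minimizers that meet this requirement form a nonempty compact set. Choose one of largest Euclidean norm.

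If it had a concave direction, both perturbed plans would be minimizers. They would meet the requirement, because only labels on $V(f)$ change. One of them would have a larger norm, a contradiction. ■

# 3 When Is Edge Removal Optimal?

We first extend the linear theorem to concave functions and many sinks. We then show that neither of its remaining hypotheses can be dropped.

## 3.1 Networks with Concave Latency Functions

**Theorem 3.1** *In a single-source instance with concave latency functions, $C_{\rm sub}\le C(\tau)$ for every tax $\tau$. Thus some $0/\infty$ tax is optimal.*

*Proof:* Let $\mathcal A$ be the set of plans with no subsidized edge, and let $J=D$. The set $\mathcal A$ is nonempty by Lemma 2.3(a). It is closed because it is defined by the inequalities $f_e(y_e-\ell_e(f_e))\ge0$. Labels do not decrease along $H(f)$, so those on $V(f)$ lie in $[0,D/\min_ir_i]$. Lemma 2.5 gives a minimizer $(f,d)$ with no concave direction.

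Suppose that an edge $e_0$ is taxed. For each other edge of $H(f)$, let $\sigma_e$ be a supergradient of $\ell_e$ at $f_e$. One exists because $f_e>0$. Take the direction of Lemma 2.4. For small $\delta$ of either sign, $e_0$ remains taxed, and every other edge of $H(f)$ satisfies
$$\ell_e(f_e+\delta z_e)\le\ell_e(f_e)+\delta\sigma_ez_e\le y_e+\delta\sigma_ez_e .$$
The right side is the new value of $y_e$, so the perturbed plans lie in $\mathcal A$. Since $D$ is linear, the direction is concave, a contradiction.

All edges of $H(f)$ are therefore tight. By Lemma 2.3, $C(H(f))=D\le C(\tau)$ for every $\tau$. ■

## 3.2 Networks with a Non-Concave Latency Function

Consider Braess's network with traffic rate $r$. Give $(s,v)$ and $(w,t)$ a latency function $A$, give $(s,w)$ and $(v,t)$ a latency function $B$, and give $(v,w)$ a constant latency $b$. Put $\phi(x)=A(x)+B(r-x)$.

**Lemma 3.2** *Suppose that $A(x_1)+b=B(r-x_1)$ for some $x_1\in(r/2,r]$. Then for every $x\in[r/2,x_1]$ some tax has cost $r\phi(x)$, and*
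$$C_{\rm sub}=r\min\{\phi(r/2),\phi(x_1)\}.$$

*Proof:* Put load $x$ on the two $A$-edges, load $r-x$ on the two $B$-edges, and load $2x-r$ on the bridge. Tax the bridge by $B(r-x)-A(x)-b$, which is nonnegative by monotonicity. All three paths then have length $\phi(x)$. Taking $x=x_1$ shows that $C(G)=r\phi(x_1)$. Taking $x=r/2$ shows that removing only the bridge gives cost $r\phi(r/2)$.

Every other subgraph lacks an outer edge. By symmetry we may assume that it lacks $(s,v)$ or $(s,w)$. Without $(s,v)$, the only path has latency $B(r)+A(r)\ge\phi(r/2)$.

Without $(s,w)$, all traffic incurs latency $A(r)\ge A(x_1)$ on $(s,v)$. After that, either at least $x_1$ units take $v\to w\to t$, or more than $r-x_1$ units take $(v,t)$. In both cases some traffic incurs a further latency of at least $B(r-x_1)$. The common path latency is thus at least $\phi(x_1)$. ■

**Theorem 3.3** *Let $\mathcal L$ be a class of latency functions that contains the linear functions. Every single-commodity instance with latency functions in $\mathcal L$ has an optimal $0/\infty$ tax if and only if every function in $\mathcal L$ is concave.*

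*Proof:* The "if" direction follows from Theorem 3.1. For the converse, let $\ell\in\mathcal L$ be non-concave. A continuous function that is concave on each interval $[a,2a]$ with $a>0$ is concave on $[0,\infty)$. Hence there are points $0<x_0<x<x_1\le2x_0$ such that $\ell(x)$ lies strictly below the chord of $\ell$ over $[x_0,x_1]$.

Let $\sigma\ge0$ be the slope of this chord. Apply Lemma 3.2 with
$$r=2x_0,\qquad A=\ell,\qquad B(z)=\sigma z+\ell(x_1),\qquad b=\sigma(r-x_1).$$
The function $\phi(z)$ equals $\ell(z)-\sigma z$ plus a constant, so $\phi(x)<\phi(x_0)=\phi(x_1)$. Some tax therefore costs less than $C_{\rm sub}$. ■

## 3.3 Networks with Two Commodities

**Proposition 3.4** *Over all two-commodity instances with linear latency functions and all taxes, the supremum of $C_{\rm sub}/C(\tau)$ is $4/3$.*

*Proof:* The upper bound is Proposition 2.2 with $p=1$. For the lower bound, take Braess's network with $A(x)=x$, $B(x)=1$, and $b=0$. Send one unit from $s$ to $t$ and $\eta>0$ units from $v$ to $w$. A tax of $1/2$ on the bridge has cost $3/2+\eta/2$.

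Every subgraph must keep the bridge for the second commodity. If $(s,v)$ or $(w,t)$ is missing, the first commodity has a single path, of latency $2$. Otherwise it puts all of its flow on $(s,v)$: if that edge had load less than $1$, then $s\to v\to w$ would be shorter than the flow-carrying edge $(s,w)$. By symmetry it puts all of its flow on $(w,t)$. Thus $C_{\rm sub}=2$. Now let $\eta\to0$. ■

# 4 How Well Can Edge Removal Imitate Taxes?

## 4.1 Overview

In this section the instance is single-source and has latency functions of degree at most $p=1+\epsilon$. For $\nu>0$ define
$$M=M_p(\nu)=\max_{x\ge1}\,(1+\nu-\nu x)(x^p-1).$$
This quantity is small when $\nu$ is large. Indeed, write $x=1+z/\nu$, where only $z\in[0,1]$ matters. If $\nu\ge p$, then $x^p-1\le e^{pz/\nu}-1\le2pz/\nu$. Hence
$$M\le p/(2\nu)\qquad\text{for }\nu\ge p. \tag{3}$$

**Theorem 4.1** *In such an instance, let $\tau$ be a tax with a Nash flow of revenue $R$. For every $\nu>0$,*
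$$C_{\rm sub}\le(1+M)\Big(C(\tau)+\frac{\epsilon R}{2}\Big)+\nu R\,\min\Big\{\frac\epsilon2,\ 15\epsilon^2\Big\}.$$

The proof of Theorem 3.1 breaks down here because a tangent to a convex function lies below it, so the perturbation creates subsidies. We allow these subsidies and charge for them. With suitable charges, an optimal plan has no taxed edge. We then show that such a plan is nearly an equilibrium of its own support.

By subdividing edges, we may assume that each latency function is a monomial $ax^q$. This changes neither $C_{\rm sub}$ nor the cost and revenue of $\tau$. Call an edge *curved* if $a>0$ and $q>1$. The other edges have concave latency functions. Let $\mathcal A$ be the closed set of plans in which only curved edges are subsidized.

For a curved edge, put $\kappa=4(q-1)^{1/(2q)}$. For $x,u\ge0$ define
$$P_e(x,u)=a^{-1/q}u^{1+1/q}+\kappa\,a^{-1/(2q)}u^{1+1/(2q)}x^{1/2}.$$
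For $x>0$, in terms of the relative subsidy $\omega=u/\ell_e(x)$, this reads
$$P_e(x,u)=x\,\ell_e(x)\big(\omega^{1+1/q}+\kappa\,\omega^{1+1/(2q)}\big). \tag{4}$$
The first term will pay for the error caused by a subsidy. The second term is concave in $x$, and it keeps the perturbation argument valid when the subsidy is large.

Put $P_e=0$ for the other edges. For a plan in $\mathcal A$, let
$$u_e=(\ell_e(f_e)-y_e)^+,\qquad Q=\sum_{e\in H(f)}P_e(f_e,u_e).$$
The theorem rests on two lemmas.

**Lemma 4.2** *Let $0<\theta\le1$, $\lambda>0$, and $\mu=\epsilon/2+15\lambda\epsilon^2$. The function*
$$J=\theta D+S+\mu T+\lambda Q$$
*has a minimizer over $\mathcal A$ with no taxed edge.*

**Lemma 4.3** *If a plan in $\mathcal A$ has no taxed edge, then for every $\nu>0$,*
$$C(H(f))\le(1+M)(D+S)+\nu\min\{S,Q\}.$$

## 4.2 Proof of Lemma 4.2

We first bound the second-order effect of the penalty. Subscripts $x$ and $u$ denote partial derivatives.

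**Lemma 4.4** *Let $\ell(x)=ax^q$ be the latency function of a curved edge, and let $P$ be its penalty. For $x>0$ and $u\ge0$,*
$$P_{xx}+P_u\,\ell''(x)\le29\,q\,(q-1)^2\,\frac{\ell(x)}{x}.$$

*Proof:* Put $\eta=q-1$. Differentiation gives $\ell''=q\eta\,\ell/x^2$ and
$$P_{xx}=-\frac\kappa4\,\frac{\ell}{x}\,\omega^{1+1/(2q)},\qquad P_u=x\Big[\Big(1+\frac1q\Big)\omega^{1/q}+\kappa\Big(1+\frac1{2q}\Big)\omega^{1/(2q)}\Big].$$
Substituting $\omega=\eta\,\xi^{2q}$ with $\xi\ge0$, and $\kappa=4\eta^{1/(2q)}$, we obtain
$$P_{xx}+P_u\ell''=\frac{\ell}{x}\,\eta^{1+1/q}\,\psi(\xi),\qquad \psi(\xi)=-\xi^{2q+1}+(q+1)\xi^2+(4q+2)\xi .$$

If $\xi\le2$, then $\psi(\xi)\le12q+8\le20q$. If $\xi\ge2$, then $\xi^{2q-2}\ge4^{q-1}\ge q$, and so $\psi(\xi)\le q\,\xi(6+2\xi-\xi^2)\le20q$. Finally,
$$\eta^{1+1/q}=\eta^2(\eta^{-\eta})^{1/q}\le e^{1/e}\eta^2\le1.45\,\eta^2 .$$
Multiplying these bounds proves the lemma. ■

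*Proof of Lemma 4.2:* We begin with the hypotheses of Lemma 2.5. The functions $D$, $S$, and $T$ are continuous. Each $P_e$ is continuous and nonnegative, and it is omitted from $Q$ exactly when $f_e=0$. Hence $Q$ is lower semicontinuous. Labels outside $V(f)$ play no role.

Suppose that $J\le J_0$. By (2), $\theta D+S\ge\theta(D+S)\ge0$, so $\lambda Q\le J_0$. The first term of $P_e$ then bounds the subsidies $u_e$ on $H(f)$ by a constant $U$. Thus $y_e\ge-U$ on $H(f)$, and all labels on $V(f)$ are at least $-|V|U$. Since $D\le J_0/\theta$, the labels of the sinks are also bounded above. Every other label on $V(f)$ exceeds that of some sink by at most $|V|U$.

Lemma 2.5 now gives a minimizer $(f,d)$ with no concave direction. Using (2) to eliminate $T$, write
$$J=(\theta+\mu)D+\sum_{e\in H(f)}F_e(f_e,u_e),$$
where
$$F_e(x,u)=(1+\mu)xu-\mu\,x\ell_e(x)+\lambda P_e(x,u).$$

Suppose that an edge $e_0$ is taxed. Take the direction of Lemma 2.4 with $\sigma_e=\ell_e'(f_e)$. Let $G_e(\delta)$ be the value of the term $F_e$ after a step $\delta$. Since $D$ is linear, it suffices to show that the perturbed plans lie in $\mathcal A$ and that every edge of $H(f)$ satisfies
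$$G_e(\delta)+G_e(-\delta)\le2G_e(0)\qquad\text{for small }\delta. \tag{5}$$
The direction will then be concave, a contradiction.

First let $e$ be taxed or not curved. A taxed edge remains taxed for small $|\delta|$. An edge $e\ne e_0$ that is not curved remains unsubsidized, by the tangent inequality in the proof of Theorem 3.1. So the perturbed plans lie in $\mathcal A$. On these edges the subsidy stays zero, and (5) holds because $-\mu x\ell_e(x)$ is concave.

Now let $e$ be curved and not taxed. Drop the subscript, and write $x=f_e$. If $z=0$, then $G$ is constant, so assume $z\ne0$. By convexity, the subsidy after the step is
$$u(\delta)=u+\ell(x+\delta z)-\ell(x)-\ell'(x)\delta z\ \ge\ u .$$
This is a smooth function of $\delta$, with $u'(0)=0$ and $u''(0)=\ell''(x)z^2$. Therefore
$$G(\delta)+G(-\delta)-2G(0)=\delta^2z^2\big(F_{xx}+F_u\ell''(x)\big)+o(\delta^2). \tag{6}$$
For $u>0$, equation (6) is Taylor's theorem. For $u=0$, the penalty contributes $O(|\delta|^{2+1/q})$ to the left side, while $P_{xx}=P_u=0$. The other terms of $F$ are smooth, so (6) holds in this case too.

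By Lemma 4.4,
$$\begin{aligned}F_{xx}+F_u\ell''&=\frac{q\ell}{x}\big[-\mu(q+1)+(1+\mu)(q-1)\big]+\lambda\big(P_{xx}+P_u\ell''\big)\\&\le\frac{q\ell}{x}\big[(q-1)-2\mu+29\lambda(q-1)^2\big].\end{aligned}$$
The last expression is negative, because $0<q-1\le\epsilon$ and $2\mu=\epsilon+30\lambda\epsilon^2$. This proves (5). ■

## 4.3 Proof of Lemma 4.3

Let $g$ be a Nash flow of $H=H(f)$ without taxes. All sums below range over $H$. By Proposition 2.1(b), $\sum_e(f_e-g_e)\ell_e(g_e)\ge0$. Hence
$$C(H)\le\sum_e\big(f_e+\nu(f_e-g_e)\big)\ell_e(g_e).$$
By (1), the same sum with $y_e$ in place of $\ell_e(g_e)$ equals $D$. Subtracting gives
$$C(H)-D\le\sum_e\big(f_e+\nu(f_e-g_e)\big)\big(\ell_e(g_e)-y_e\big). \tag{7}$$

An edge whose latency function is zero is tight and contributes nothing. For any other edge, put $x=g_e/f_e$ and $\omega=u_e/\ell_e(f_e)$. The edge is not taxed, so $y_e=(1-\omega)\ell_e(f_e)$. Its term in (7) is $f_e\ell_e(f_e)$ times
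$$Z=(1+\nu-\nu x)(x^q-1+\omega).$$
We claim that
$$Z\le M+\omega+\nu\min\{\omega,\omega^{1+1/q}\},$$
where the last term is read as zero if the edge is not curved.

If $x\ge1$, the second factor of $Z$ is nonnegative. Then either $Z\le0$, or the first factor lies in $(0,1]$ and $Z\le M+\omega$. If $x<1$ and the edge is not curved, then $\omega=0$ and $Z\le0$.

If $x<1$ and the edge is curved, put $j=1-x\in(0,1]$. Since $x^q\le x$,
$$Z\le(1+\nu j)(\omega-j)\le\omega+\nu j(\omega-j)\le\omega+\nu\min\{\omega,\omega^2\}.$$
The claim follows because $\min\{\omega,\omega^2\}\le\omega^{1+1/q}$.

Summing over the edges and using (4), we get
$$C(H)-D\le M\,L(f)+S+\nu\min\{S,Q\}.$$
Since $T=0$, equation (2) gives $L(f)=D+S$, which completes the proof. ■

## 4.4 Proof of Theorem 4.1

The plan that Lemma 2.3(a) associates with $\tau$ lies in $\mathcal A$ and has $S=Q=0$. Hence the minimizer in Lemma 4.2 satisfies
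$$\theta D+S+\lambda Q\le\theta\,C(\tau)+\mu R .$$
We apply Lemma 4.3 for two choices of the parameters.

First take $\theta=1$ and $\lambda=\nu/(1+M)$. Then
$$C_{\rm sub}\le(1+M)(D+S+\lambda Q)\le(1+M)\big(C(\tau)+\epsilon R/2\big)+15\nu\epsilon^2R .$$

Next take $\theta=(1+M)/(1+M+\nu)$ and any $\lambda>0$. Then
$$C_{\rm sub}\le(1+M+\nu)(\theta D+S)\le(1+M)\,C(\tau)+(1+M+\nu)\mu R .$$
As $\lambda\to0$ we have $\mu\to\epsilon/2$, which gives the other bound. ■

# 5 How Large Can the Advantage of Taxes Be?

We can now describe $\gamma_p$ over the whole range of degrees.

**Theorem 5.1** *The factor $\gamma_p$ has the following properties.*

*(a) For $1\le p\le2$, we have $1+\frac3{32}(p-1)\le\gamma_p\le1+32(p-1)$.*

*(b) For every $p\ge1$,*
$$\frac{2\cdot4^p}{4^p+3^p+2^p-1}\ \le\ \gamma_p\ <\ \alpha_p .$$
*Moreover, $\gamma_2<1.44$, $\gamma_3<1.72$, and $\gamma_4<1.98$.*

*(c) As $p\to\infty$, we have $\gamma_p=\big(1\pm O(1/\log p)\big)\,p/\ln p$.*

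*Consequently $\gamma_p-1=\Theta\big((p-1)/\log(p+1)\big)$ for all $p\ge1$, with absolute constants. All the lower bounds hold for single-commodity instances with latency functions of the form $ax^p+b$.*

## 5.1 A Network in Which Every Subgraph Is Expensive

Part (c) requires a network in which taxes recover nearly the whole price of anarchy while edge removal recovers almost none of it. Our network has many harmful edges, each of which adds about one unit of latency. They all depend on one small reserve of spare capacity, so only a few of them can be removed.

Fix an integer $k\ge2$ and a number $h\in(0,1)$. The vertices are $s,v_1,\dots,v_k,w_0,\dots,w_k$, and $k$ units of traffic travel from $s$ to $w_k$. For $i=1,\dots,k$ there are four edges:

(A) a *feeder* $(s,v_i)$ with latency $kx^p$;

(B) a *shortcut* $(v_i,w_{i-1})$ with latency $0$;

(C) a *slow edge* $(v_i,w_i)$ with latency $1+k(x/h)^p$;

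(D) a *trunk edge* $(w_{i-1},w_i)$ with latency $(x/i)^p$.

There is one more slow edge, $(s,w_0)$, also with latency $1+k(x/h)^p$.

**Lemma 5.2** *Put $\beta=k/(k+h)$. In this network some tax has cost at most $k(1+3k\beta^p)$, while*
$$C_{\rm sub}\ge k\Big(k-\frac{h}{1-h}\Big).$$

*Proof:* Put load $\beta$ on each feeder, $(1-h)\beta$ on each shortcut, $h\beta$ on each slow edge, and $i\beta$ on the $i$th trunk edge. These loads form an acyclic flow of value $(k+h)\beta=k$.

A path contains at most one feeder, at most one slow edge, and at most $k$ trunk edges. Its latency is therefore at most $1+3k\beta^p$. Label each vertex by the largest latency of a path to it from $s$. The resulting plan has no subsidized edge, and Lemma 2.3(b) supplies the tax.

Now let $H$ be any subgraph, and consider its Nash flow without taxes. Let $d$ be the distance labels in $H$. We must show that $d(w_k)\ge k-h/(1-h)$, so we may assume that $d(w_k)<k$. Then every feeder has load less than $1$, and every slow edge has load less than $h$.

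Let $x_i$ be the load of the $i$th feeder, taken to be zero if that edge is absent. Let $I$ be the set of indices whose shortcut is absent from $H$. For $i\in I$, all flow through $v_i$ leaves on a slow edge, so $x_i<h$. The load of $(s,w_0)$ is $\sum_i(1-x_i)$. Therefore
$$|I|\,(1-h)\le\sum_i(1-x_i)<h. \tag{8}$$

Fix $i$, and consider the set $\{s,v_1,\dots,v_i,w_0,\dots,w_{i-1}\}$. No edge enters it. The edges that leave it are the feeders with index greater than $i$, the slow edge $(v_i,w_i)$, and the $i$th trunk edge. The last two edges thus carry a total load of
$$k-\sum_{j>i}x_j\ \ge\ i .$$
The slow edge carries less than $1$, so the trunk edge carries flow. In particular, $d(w_i)\ge d(w_{i-1})$.

If $i\notin I$, we claim that $d(w_i)\ge d(w_{i-1})+1$. If the slow edge is unused, the trunk edge has load at least $i$ and latency at least $1$. If the slow edge is used, then $d(w_i)\ge d(v_i)+1$, and the shortcut gives $d(v_i)\ge d(w_{i-1})$. This proves the claim.

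Summing over $i$ gives $d(w_k)\ge k-|I|$, and (8) finishes the proof. ■

## 5.2 Proof of Theorem 5.1

*Lower bounds in (a) and (b).* The case $p=1$ is trivial. For $p>1$, apply Lemma 3.2 with
$$r=x_1=1,\qquad b=0,\qquad A(x)=x^p,\qquad B(x)=1+(2^p-1)x^p .$$
Then $\phi(1/2)=\phi(1)=2$ and $\phi(3/4)=1+(3^p+2^p-1)/4^p$. This gives the lower bound in (b).

Since $2^{-p}-4^{-p}\le1/4$, we have $\phi(3/4)\le5/4+(3/4)^p$. For $p\le2$, convexity in $p$ bounds this by $2-3(p-1)/16$. The lower bound in (a) follows.

*Upper bound in (a).* The case $p=1$ follows from Theorem 3.1. For $0<\epsilon\le1$, take $\nu=p/\epsilon$ in Theorem 4.1. By (3), $M\le\epsilon/2$. Since $R\le C(\tau)$,
$$\gamma_p\le(1+\epsilon/2)^2+15p\epsilon\le1+32\epsilon .$$

*Upper bounds in (b).* Put $X=1+M$ and $Y=(1+M+\nu)\epsilon/2$. Theorem 4.1 and Proposition 2.2 give
$$C_{\rm sub}\le X\,C(\tau)+YR\qquad\text{and}\qquad C_{\rm sub}\le\alpha_p\big(C(\tau)-R\big).$$
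Averaging these with weights proportional to $\alpha_p$ and $Y$ eliminates $R$:
$$\gamma_p\le\alpha_p\,\frac{X+Y}{\alpha_p+Y}. \tag{9}$$
By (3), $X<\alpha_p$ for large $\nu$, so $\gamma_p<\alpha_p$.

For the numerical bounds take $\nu=3$. Maximizing $(4-3x)(x^p-1)$ gives $M<0.181$, $0.296$, and $0.433$ for $p=2$, $3$, and $4$. The right side of (9) is then less than $1.432$, $1.713$, and $1.976$, respectively.

*Part (c).* The upper bound follows from $\gamma_p<\alpha_p$. For the lower bound, let $p$ be large and apply Lemma 5.2 with
$$h=1-\frac1{\ln p},\qquad k=\Big\lfloor\frac{hp}{\ln p}\Big\rfloor-1 .$$
Then
$$\ln\frac1\beta\ge1-\beta=\frac{h}{k+h}\ge\frac{h}{k+1}\ge\frac{\ln p}{p},$$
so $\beta^p\le1/p$ and $3k\beta^p\le3/\ln p$. Also $h/(1-h)<\ln p$. Hence
$$\gamma_p\ge\frac{k-\ln p}{1+3/\ln p}=\Big(1-O\Big(\frac1{\log p}\Big)\Big)\frac{p}{\ln p}.$$

*The uniform estimate.* Part (a) covers $p\le2$, and part (c) covers all $p$ above some constant $p_0$. The factor $\gamma_p$ is nondecreasing in $p$, so for $2\le p\le p_0$ part (b) gives $8/7\le\gamma_p\le\alpha_{p_0}$. ■

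# 6 Directions for Further Research

Three questions remain open.

(Q1) What is the exact value of $\gamma_p$ for a fixed $p>1$? For quadratic latency functions it lies between $8/7$ and $1.44$.

(Q2) Lemma 4.2 is proved by compactness. Given a tax, can a subgraph meeting the bound of Theorem 4.1, up to a small error, be found in polynomial time?

(Q3) Proposition 3.4 uses a commodity with a very small rate. With linear latency functions, how large is the advantage of taxes when there are two commodities of equal rate?
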